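# Which Price Impact Can Slow Arbitrage Explain? Equilibrium with Heterogeneous Quadratic Trading Costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines every relation between order flow and prices that can hold in a competitive equilibrium of mean-variance arbitrageurs with quadratic trading costs. The arbitrageurs share their information, their discount rate, and a constant covariance matrix. They differ in risk aversion, in costs, and in the portfolios they may trade, and their total capital and liquidity are finite. Prices follow an explicit formula built from a transitory impact matrix and a symmetric, completely monotone, locally integrable impact kernel. Conversely, every such pair with positive-definite transitory and permanent parts arises in equilibrium.

With $S$ securities, producing a given pair exactly can take order $S$ times the arbitrage capital revealed by its permanent impact. Matching the cost of every order flow to relative error $\varepsilon$ takes at most $\min(S,1/\varepsilon)$ times that capital, and this order is sharp for small $\varepsilon$. If every arbitrageur can trade every security, exact consistency with equilibrium is NP-hard to decide. Even so, any such pair whose permanent impact is proportional to the covariance matrix can be matched within a factor of three.

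---

A large order is absorbed by many intermediaries. Some trade cheaply but dislike holding risk, while others can hold a great deal but need time to build a position. Each is quicker in some securities than in others. An observer rarely sees these traders. What can be seen is how far prices move with order flow, how the move spreads across securities, and how it fades.

Gârleanu and Pedersen (2009) solve the problem of one such arbitrageur under quadratic trading costs. They ask what market clearing then implies for returns, and they answer for one security and one type of arbitrageur. Separately, they introduce a persistent price impact as an assumption. This leaves open the empirical content of the theory. Once arbitrageurs may differ, which patterns of price impact can it explain, and which would refute it?

This paper answers that question for price-taking arbitrageurs who share their information, discount rate, and covariance matrix. The answer has three parts.

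First, the whole population affects prices through two objects: a transitory impact matrix $\Lambda$ and the response $G(t)$ to an unannounced order. The kernel $G$ must be a mixture of decaying exponentials with positive-semidefinite matrix weights. Apart from integrability and nondegeneracy, this is the only restriction on the pair. Persistent impact, including power-law impact, therefore arises among traders whose own costs are purely transitory.

Second, the pair $(\Lambda,G)$ fixes the response to every other order flow, anticipated or not. For example, advance notice lowers the persistent impact of an order, but never by more than half.

Third, the explanation needs little capital, and this is the main technical result. The direct way to produce a kernel uses specialists who each trade one portfolio, and their total capital grows with the number of securities. For an exact match this growth is sometimes unavoidable. If a relative error $\varepsilon$ is allowed, however, $1/\varepsilon$ times a simple lower bound is enough, whatever the number of securities and of time scales. The construction draws each arbitrageur's portfolios from a determinantal point process.

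Three bodies of work are close to this one. The first computes equilibria with quadratic costs. Bouchard, Fukasawa, Herdegen, and Muhle-Karbe (2018), the nearest predecessor, allow many securities, general noise trading, and finitely many agents with different risk aversions and a common cost matrix. Herdegen, Muhle-Karbe, and Possamaï (2021) make volatility endogenous, Bank, Ekren, and Muhle-Karbe (2021) study dealer markets, and Anthropelos and Stefanakis (2024) study investors with price impact. Duffie (2010) and Gârleanu and Pedersen (2016) obtain gradual reversals from particular models of intermediation. Leclère and Rosenbaum (2026) and Bonart (2026) study equilibria built on a primitive impact. These papers go from an economy to its prices. I describe the set of all possible outcomes and the capital needed to reach them.

The second body of work restricts impact kernels by the absence of arbitrage or by price efficiency (Gatheral (2010), Alfonsi, Klöck, and Schied (2016), Schneider and Lillo (2019), Rosenbaum and Tomas (2021)). My restrictions come from optimization and market clearing, in the spirit of Debreu (1974).

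The third supplies tools. Granger (1980) showed that aggregation can create long memory. The inversion behind Propositions 1 and 2 is classical in function theory (Schilling, Song, and Vondraček (2012)) and in circuit synthesis (Newcomb (1966)). The capital problem amounts to writing a matrix-valued measure as a mixture of projection-valued ones. Oszmaniec, Guerini, Wittek, and Acín (2017) study that problem for quantum measurements, and Kotowski and Oszmaniec (2025) use the Kadison–Singer theorem to solve it, free of dimension, after noise is added. I need a different guarantee, namely a two-sided relative bound on all nested partial sums. It rests on determinantal processes (Macchi (1975), Lyons (2003)) and on a known formula for their mean projection (see Dereziński, Khanna, and Mahoney (2020)).

Section 1 sets up the market and characterizes its equilibria. Section 2 draws out testable implications. Section 3 studies arbitrage capital, and Section 4 applies the results to a market without cross-impact. Section 5 sums up, and the Appendix contains all proofs.

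## 1 Model

### 1.1 Arbitrageurs and Noise Traders

There are $S$ securities with a constant covariance matrix $\Sigma\succ0$. All traders use the discount rate $\rho>0$ and the same filtration, which satisfies the usual conditions. Let $H$ be the Hilbert space of progressively measurable $\mathbb R^S$-valued processes with inner product

$$\langle y,y'\rangle=E\int_0^\infty e^{-\rho t}\,y_t^\top y'_t\,dt .$$

Noise traders buy at an arbitrary rate $q\in H$. Prices equal fundamental values plus a distortion $D\in H$.

Arbitrageurs are indexed by $i$ in a measure space with measure $\pi$, so there may be finitely many or a continuum. Arbitrageur $i$ has risk aversion $\gamma_i>0$ and a symmetric *liquidity matrix* $L_i\succeq0$, both measurable in $i$. She may trade the portfolios in the range of $L_i$, and her cost matrix $\Lambda_i$ is the pseudo-inverse of $L_i$. She is a *generalist* if $L_i\succ0$.

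She takes $D$ as given and chooses a trading rate $\tau\in H$ with values in that range. Her position is $x_t=\int_0^t\tau_s\,ds$, and she maximizes

$$E\int_0^\infty e^{-\rho t}\Big(-D_t^\top\tau_t-\frac{\gamma_i}{2}x_t^\top\Sigma x_t-\frac12\tau_t^\top\Lambda_i\tau_t\Big)dt. \tag{1}$$

If $D_t=-E_t\int_t^\infty e^{-\rho(s-t)}\alpha_s\,ds$ for an excess return $\alpha\in H$, the first term contributes $\langle x,\alpha\rangle$. Then (1) is the objective of Gârleanu and Pedersen (2009).

A *population* is such a family of arbitrageurs for which $\int L_i\,d\pi$ is finite and positive definite and

$$W=\int\gamma_i^{-1}\,d\pi<\infty .$$

I call $W$ the population's *capital*, since risk tolerance equals wealth when relative risk aversion is one. An *equilibrium* is a distortion $D\in H$ for which the optimal trading rates satisfy $\int\tau^i\,d\pi+q=0$.

Write $r(a)=a(a+\rho)$. Diagonalizing $\Sigma^{1/2}L_i\Sigma^{1/2}$ gives

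$$L_i=\gamma_i^{-1}\sum_j r(a_{ij})\,e_{ij}e_{ij}^\top,\qquad e_{ij}^\top\Sigma e_{ik}=\delta_{jk},\qquad a_{ij}>0. \tag{2}$$

Each arbitrageur thus trades a set of uncorrelated portfolios $e_{ij}$. The number $a_{ij}$ is the speed at which the Gârleanu–Pedersen rule moves her toward her target in portfolio $j$. The *speed distribution* of the population is the matrix-valued measure

$$F(B)=\int\gamma_i^{-1}\sum_{j:\,a_{ij}\in B}e_{ij}e_{ij}^\top\,d\pi,\qquad B\subset(0,\infty). \tag{3}$$

### 1.2 Solution and Results

Call a pair $(\Lambda,G)$ *admissible* if $\Lambda$ is symmetric and positive definite and

$$G(t)=\int_{[0,\infty)}e^{-at}\,C(da), \tag{4}$$

where $C$ is a measure with symmetric positive-semidefinite values, $\int(1+a)^{-1}C(da)$ is finite, and $C(\{0\})\succ0$. By Bernstein's theorem, this says that $G$ is symmetric and integrable near zero, that $G(\infty)\succ0$, and that $y^\top G(t)y$ is completely monotone for every $y$.

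For $a\ge0$, define the forecast of discounted order flow

$$f^a_t=E_t\int_t^\infty e^{-(a+\rho)(s-t)}q_s\,ds .$$

**Proposition 1** *For every population there is a unique admissible pair $(\Lambda,G)$ such that, for every $q\in H$, the market has exactly one equilibrium, namely*

$$D_t=\Lambda q_t+\int_{[0,\infty)}C(da)\Big[f^a_t+\int_0^te^{-a(t-s)}\big(q_s-af^a_s\big)ds\Big]. \tag{5}$$

*The pair is determined by the identity $K(u)=M(u)^{-1}$ for $u\ge0$, where*

$$M(u)=\int\frac{r(a)}{1+r(a)u}F(da),\qquad K(u)=\Lambda+\int\frac{(a+\rho)u}{1+r(a)u}C(da). \tag{6}$$

*In particular, $\Lambda=(\int L_i\,d\pi)^{-1}$ and $\rho G(\infty)=F((0,\infty))^{-1}$.*

I say that the population *generates* $(\Lambda,G)$. The cost matrices need not commute with each other or with $\Sigma$, and the order flow need not be Gaussian or Markov. The next result shows that Proposition 1 has found every restriction.

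**Proposition 2** *Fix any $\Sigma\succ0$ and $\rho>0$.*

*(i) Every admissible pair is generated by a population. One may take each arbitrageur to trade a single portfolio at a cost proportional to its variance.*

*(ii) Two populations generate the same pair if and only if they have the same speed distribution.*

*(iii) An admissible pair is generated by finitely many arbitrageurs if and only if $C$ has finite support.*

By part (ii), the response of prices to order flow reveals how much risk-bearing capacity moves at each speed and in which portfolios. It reveals nothing else about the arbitrageurs.

**Example 1: A fast and a slow arbitrageur**

Let $S=1$ and $\Sigma=1$, and take two arbitrageurs with costs $\lambda_1$ and $\lambda_2$. Partial fractions in (6) give $\Lambda=\lambda_1\lambda_2/(\lambda_1+\lambda_2)$ and

$$G(t)=\frac{\gamma_1\gamma_2}{\rho(\gamma_1+\gamma_2)}+\frac{(\lambda_1\gamma_2-\lambda_2\gamma_1)^2}{(a+\rho)(\lambda_1+\lambda_2)^2(\gamma_1+\gamma_2)}\,e^{-at},\qquad r(a)=\frac{\gamma_1+\gamma_2}{\lambda_1+\lambda_2}.$$

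The decaying term is present exactly when the two speeds differ. The fast trader first takes more than her long-run share of the order, and the price recovers as she passes the excess to the slow trader.

**Example 2: Power laws**

Let $G(t)=G_\infty+\sum_{k=1}^nt^{-\beta_k}A_k$, with $G_\infty\succ0$, $A_k\succeq0$, and $0<\beta_k<1$. Together with any $\Lambda\succ0$, this kernel is admissible and hence arises in equilibrium. Different factors may decay with different exponents, and the matrices $A_k$ need not commute.

## 2 Equilibrium Implications

Formula (5) ties together the responses to quite different kinds of order flow. Define

$$G_\pm(t)=\frac12G(t)\pm\frac\rho4\int_0^\infty e^{-\rho v/2}G(t+v)\,dv .$$

**Proposition 3** *Suppose that a population generates $(\Lambda,G)$.*

*(i) If $q$ is deterministic, then for almost every $t$,*

$$D_t=\Lambda q_t+\int_0^\infty\Big[e^{-\rho(s-t)^+}G_+(|t-s|)+e^{-\rho s}G_-(t+s)\Big]q_s\,ds. \tag{7}$$

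*For each $h>0$, the bracket evaluated at $t=s+h$ is nonincreasing in $s$ in the semidefinite order. It equals $G(h)$ at $s=0$ and tends to $G_+(h)\succeq G(h)/2$ as $s\to\infty$.*

*(ii) Suppose that $dq_t=-\Phi q_t\,dt+d\eta_t$, where $q_0$ is deterministic, the eigenvalues of $\Phi$ have positive real parts, and $\eta$ is a Brownian motion with covariance rate $\Omega$. Then*

$$D_t=\Lambda_\Phi q_t+\int_0^tG_\Phi(t-s)q_s\,ds, \tag{8}$$

*where, with $R_a=((a+\rho)I+\Phi)^{-1}$,*

$$\Lambda_\Phi=\Lambda+\int C(da)R_a,\qquad G_\Phi(t)=\int e^{-at}C(da)(\rho I+\Phi)R_a .$$

Part (i) shows that $G$ is the response to an order executed without notice. For every portfolio $y$, the response $y^\top G(t)y$ is positive, nonincreasing, and convex. No population can produce a delayed peak or an oscillation in it.

Part (i) also measures the value of announcing an order, a practice studied under asymmetric information by Admati and Pfleiderer (1991). Long notice multiplies the component of impact with resiliency $a$ by $(a+\rho)/(2a+\rho)$. Permanent impact is unchanged, while impact that decays much faster than the discount rate is about halved. No parameter of the population enters this ratio.

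Part (ii) shows that the usual reduced-form model of persistent impact holds exactly when order flow is autoregressive. Its coefficients, however, depend on the flow. For $\Phi=\phi I$, the measured kernel $G_\Phi$ rises toward $G$ as mean reversion gets faster. For general $\Phi$, it need not be symmetric, even though $G$ is.

In the setting of part (ii), the converse also holds with endogenous volatility when $G$ is bounded. Suppose that fundamentals have covariance rate $\Sigma_0\succ0$ and are independent of $\eta$. The integral in (8) is then absolutely continuous, so prices have covariance rate $\Sigma_0+\Lambda_\Phi\Omega\Lambda_\Phi^\top$. This matrix can be computed from the pair before any population is chosen. Applying Proposition 2 with it as $\Sigma$ gives arbitrageurs who penalize the true covariance of equilibrium prices.

## 3 Arbitrage Capital

### 3.1 How Much Capital Is Needed?

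An explanation of price impact is not convincing if it needs more capital than arbitrageurs have. Since $\sum_je_{ij}e_{ij}^\top\preceq\Sigma^{-1}$, Proposition 1 implies that any population generating $(\Lambda,G)$ has capital at least

$$W_0=\big\|\Sigma^{1/2}\big(\rho G(\infty)\big)^{-1}\Sigma^{1/2}\big\|, \tag{9}$$

where $\|\cdot\|$ is the operator norm. This is the capital revealed by permanent impact.

The obstacle to attaining $W_0$ is visible in (2). An arbitrageur can use the same capital for several portfolios at different speeds only if those portfolios are uncorrelated. The portfolios in a given speed distribution need not be.

To compare two markets, let $\mathcal C(q)=\langle q,D\rangle$ be the discounted price concession that noise traders pay under (5). A population *matches* $(\Lambda,G)$ *within* $\varepsilon$ if its own concession $\mathcal C'$ satisfies

$$(1-\varepsilon)\,\mathcal C(q)\le\mathcal C'(q)\le(1+\varepsilon)\,\mathcal C(q)\qquad\text{for every }q\in H. \tag{10}$$

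The error is relative, and the requirement covers all portfolios, all frequencies, and all patterns of anticipation.

**Proposition 4** *Every admissible pair is generated exactly by a population with capital at most $SW_0$. For every $\varepsilon\in(0,1)$, it is matched within $\varepsilon$ by a population with capital $W_0/\varepsilon$.*

The second bound does not depend on the number of securities, the number of decay rates, or the conditioning of any matrix.

The population is built as follows. Break the target speed distribution into single portfolios, each labeled with a speed. Give each arbitrageur a random set of them, with probability proportional to the squared volume they span in a suitable metric. This makes nearly redundant sets rare. She trades the fastest of her portfolios as it is. She trades each later one, at its own speed, after hedging it with the faster ones.

The hedged portfolios are uncorrelated, so they fit (2). Hedging distorts them, but the average distortion is small at every speed simultaneously.

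No other construction improves the order of the bound.

**Proposition 5** *Let $\Sigma=I$. For every $S$ and every $\varepsilon\in(0,1/20]$ there is an admissible pair, with $\rho G(\infty)=\Sigma/W_0$, such that any population matching it within $\varepsilon$ has capital at least $10^{-4}\min(S,1/\varepsilon)\,W_0$.*

### 3.2 Generalists

Suppose now that every arbitrageur can trade every security. Then $F((0,\infty))=W\Sigma^{-1}$. Permanent impact must therefore be proportional to $\Sigma$, and capital must equal $W_0$. Section 4 shows that further restrictions appear. The next result limits their size.

**Proposition 6** *Let $(\Lambda,G)$ be admissible, with $G(\infty)$ proportional to $\Sigma$. There is a population of generalists, with the same permanent impact, whose concession satisfies*

$$\mathcal C(q)\le\mathcal C'(q)\le3\,\mathcal C(q)\qquad\text{for every }q\in H .$$

By Proposition 5, the factor 3 cannot be replaced by factors arbitrarily close to 1. I do not know its best value.

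## 4 Application: A Market without Cross-Impact

Empirical models often give each security its own impact and ignore cross-impact. When returns are correlated, this simple specification turns out to be hard to produce exactly.

Let $\Sigma$ have unit diagonal. Its *correlation graph* joins $k\ne l$ whenever $\Sigma_{kl}\neq0$. The graph's fractional chromatic number $\chi_f$ is the least total weight that can be placed on independent sets so that each vertex is covered with weight at least one.

**Proposition 7** *(i) Let $\Sigma$ have unit diagonal, let $G\equiv I/\rho$, and let $\Lambda$ be diagonal with distinct positive entries. Then $W_0=\|\Sigma\|$, while the least capital that generates $(\Lambda,G)$ exactly is $\chi_f$.*

*(ii) It is NP-hard to decide whether an admissible pair with $G(\infty)$ proportional to $\Sigma$ is generated by generalists. Here the input consists of $\Sigma$ and a finite partial-fraction expansion of $K(u)^{-1}$, with rational data. The answer can be negative already for $S=2$.*

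For instance, let every pair of securities have correlation $1/S$. Then $W_0<2$ and $\chi_f=S$. With 1,000 securities, the market in part (i) needs 1,000 units of capital, because no arbitrageur can serve two securities. By Proposition 4, fewer than 20 units reproduce the cost of every order flow to within 10 percent.

## 5 Conclusion

Competitive arbitrage with quadratic costs can produce exactly the admissible pairs of transitory and persistent impact. The theory is flexible about how quickly impact decays. It is rigid about how announced, unannounced, and autocorrelated orders compare. Limits on capital or on specialization add restrictions that can be intractable in exact form, but whose size is bounded independently of the number of securities.

The analysis assumes price taking, common information, a common discount rate, and constant costs and covariances. Evidence against (4) or (7) would be evidence against these assumptions or against the objective (1), since no choice of risk aversions and cost matrices could account for it.

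## A Further Analysis and Proofs

The construction in Section 3 rests on the following result.

**Proposition 8** *Let $\mu$ be a finite measure on pairs $(a,v)$, where $a>0$ and $v$ is a unit vector in $\mathbb R^S$. Put $A_t=\int_{a>t}vv^\top d\mu$, and suppose that $A_0\preceq I$. For each $\theta\in(0,1)$ there is a random finite set $T$ of pairs with the following property. If $P_t$ is the orthogonal projection onto $\operatorname{span}\{v:(a,v)\in T,\ a>t\}$, then for every $t\ge0$,*

$$\frac{\theta}{1+\theta}A_t\preceq E P_t\preceq\frac{\theta}{1-\theta}A_t(I-\theta A_t)\preceq\frac\theta{1-\theta}A_t. \tag{A.1}$$

**Proof of Proposition 8.** Write $\Delta(w_1,\dots,w_n)=\det[w_j^\top w_k]$. For bounded functions $w$ and $h$, vector-valued and scalar respectively, the Cauchy–Binet formula gives

$$\det\Big(I+\int h\,ww^\top d\mu\Big)=\sum_{n=0}^S\frac1{n!}\int\Delta(w_1,\dots,w_n)\,h_1\cdots h_n\,d\mu^n. \tag{A.2}$$

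*The random set.* Let $A=A_0$, $Z=(I-\theta A)^{-1}$, and $w=\sqrt\theta\,Z^{1/2}v$, so that $I+\int ww^\top d\mu=Z$. Let $T$ consist of $n$ points with density $\Delta(w_1,\dots,w_n)/(n!\det Z)$ with respect to $\mu^n$. By (A.2), this is a probability law, and

$$E\prod_{\xi\in T}h(\xi)=\det\Big(I+\theta\int(h-1)vv^\top d\mu\Big). \tag{A.3}$$

The vectors in $T$ are almost surely linearly independent.

The functional (A.3) determines the law of $T$. Setting $h=1$ on $\{a\le t\}$ shows that $T\cap\{a>t\}$ has the law obtained by applying the same construction to the restriction of $\mu$ to $\{a>t\}$. It therefore suffices to prove (A.1) for $t=0$. Write $P=P_0$.

*Upper bound.* Let $\tilde P$ project onto the span of the vectors $w$ in $T$. For any $y$,

$$\Delta(w_1,\dots,w_n)\,y^\top(I-\tilde P)y=\Delta(w_1,\dots,w_n,y).$$

Apply (A.2) with and without an extra unit atom at $y$, and subtract. This gives

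$$E\,y^\top(I-\tilde P)y=\frac{\det(Z+yy^\top)-\det Z}{\det Z}=y^\top Z^{-1}y .$$

Hence $E\tilde P=\theta A$, which is the mean-projection formula credited in the introduction.

Let $V$ have the vectors $v$ of $T$ as its columns. Since $Z\preceq(1-\theta)^{-1}I$,

$$P=V(V^\top V)^{-1}V^\top\preceq\frac{1}{1-\theta}V(V^\top ZV)^{-1}V^\top=\frac1{1-\theta}Z^{-1/2}\tilde PZ^{-1/2}.$$

Taking expectations gives the upper bound.

*Lower bound.* Expanding (A.3) by (A.2) shows that the first two factorial moment densities of $T$ are $\theta$ and $\theta^2(1-(v^\top v')^2)$. For $B=VV^\top$, this yields $EB=\theta A$ and

$$EB^2=\theta A+\theta^2A^2-\theta^2\iint(v^\top v')^3\,vv'^\top d\mu\,d\mu .$$

The double integral is positive semidefinite, because its quadratic form at $y$ is $|\int(y^\top v)\,v^{\otimes3}d\mu|^2$. Since $A^2\preceq A$, it follows that $EB^2\preceq\theta(1+\theta)A$.

Finally, $PB=BP=B$, so $(P-cB)^2\succeq0$ gives $P\succeq2cB-c^2B^2$. Take expectations with $c=1/(1+\theta)$. ∎

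**Proof of Propositions 1 and 2.**

*Step 1: Operators.* For $a\ge0$, let $(J_aq)_t=\int_0^te^{-a(t-s)}q_s\,ds$. By Young's inequality, $\|J_a\|\le(a+\rho/2)^{-1}$ on $H$. By Fubini's theorem, $J_a^*q=f^a$. Put $N=J_0^*J_0$.

For $x=J_0\tau$, the function $e^{-\rho t}|x_t|^2$ and its derivative are almost surely integrable, so the function vanishes at infinity. Integrating the derivative gives $2\langle x,\tau\rangle=\rho\langle x,x\rangle$. Thus $J_0+J_0^*=\rho N$, and so

$$1+r(a)N=(1+aJ_0)^*(1+aJ_0).$$

Since $(1+aJ_0)^{-1}=1-aJ_a$, the inverse of this operator is $(1-aJ_a)(1-aJ_a^*)$. Subtracting that inverse from the identity and dividing by $a$ gives

$$(a+\rho)N\big(1+r(a)N\big)^{-1}=J_a+J_a^*-aJ_aJ_a^*. \tag{A.4}$$

For $a=0$, this is the identity $J_0+J_0^*=\rho N$.

The spectrum of $N$ is $[0,4/\rho^2]$. One inclusion follows from the norm bound. For the other, restrict $N$ to deterministic flows and multiply them by $e^{-\rho t/2}$. Then $N$ becomes the operator on $L^2(0,\infty)$ with kernel $\rho^{-1}e^{-\rho|t-s|/2}$. Long truncations of $\cos\omega t$ are approximate eigenvectors with eigenvalue $(\omega^2+\rho^2/4)^{-1}$.

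The operator $N$ acts on each coordinate separately. For a continuous matrix function $\Psi$ on $[0,4/\rho^2]$, define $\Psi(N)$ entry by entry. By the spectral theorem, this map is multiplicative, $\|\Psi(N)\|=\sup_u\|\Psi(u)\|$, and for symmetric $\Psi$,

$$\Psi(N)\succeq0\iff\Psi(u)\succeq0\text{ for all }u\in[0,4/\rho^2]. \tag{A.5}$$

*Step 2: Market clearing.* Write $\tau=\sum_jc_je_{ij}$. By (2), the objective (1) equals

$$\sum_j\Big[-\langle e_{ij}^\top D,c_j\rangle-\frac{\gamma_i}2\big\langle c_j,\big(N+r(a_{ij})^{-1}\big)c_j\big\rangle\Big].$$

Its unique maximizer is $\tau^i=-M_i(N)D$, where

$$M_i(u)=\gamma_i^{-1}\sum_j\frac{r(a_{ij})}{1+r(a_{ij})u}e_{ij}e_{ij}^\top .$$

Since $0\preceq M_i(u)\preceq L_i$, these rates are integrable over $i$, and their integral is $-M(N)D$. Each $M_i(u)$ has the same null space as $L_i$, so $M(u)\succ0$ for all $u\ge0$. The unique equilibrium is therefore $D=K(N)q$, with $K=M^{-1}$.

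*Step 3: The form of $K$.* I use the representation of complete Bernstein functions (Schilling, Song, and Vondraček (2012), Theorem 6.2 and the remarks after it, with the integration variable inverted). A function $\varphi:(0,\infty)\to[0,\infty)$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}\varphi\ge0$ in the upper half-plane, if and only if

$$\varphi(u)=c+\int_{[0,\infty)}\frac{u}{1+ru}\,\nu(dr),\qquad c\ge0,\quad\nu\ge0,\quad\int\frac{\nu(dr)}{1+r}<\infty. \tag{A.6}$$

The pair $(c,\nu)$ is unique, with $c=\varphi(0+)$ and $\nu(\{0\})=\lim_{u\to\infty}\varphi(u)/u$. The same statement holds for symmetric matrix functions in the semidefinite order. To see this, apply it to each real quadratic form and polarize, using uniqueness.

For $\operatorname{Im}u>0$, formula (6) gives $\operatorname{Im}M(u)\prec0$. Hence $M(u)$ is invertible, and

$$\operatorname{Im}K=-K^*(\operatorname{Im}M)K\succ0 .$$

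So $K$ has the form (A.6). Moreover, $c=M(0)^{-1}=(\int L_i\,d\pi)^{-1}$ and

$$\nu(\{0\})=\lim_{u\to\infty}\big(uM(u)\big)^{-1}=F((0,\infty))^{-1}\succ0 .$$

Change variables from $r$ to $a$, and set $\Lambda=c$ and $C(da)=\nu(da)/(a+\rho)$. The ratio $(a+\rho)/(1+r(a))$ lies between two positive multiples of $1/(1+a)$. Thus $(\Lambda,G)$ is admissible and (6) holds.

The operator in (A.4) has norm $O(1/(1+a))$, so the integral defining $K(N)$ converges in norm. Substituting (A.4) gives (5).

The map $q\mapsto D$ determines $K$ on $[0,4/\rho^2]$, and hence everywhere by analyticity. Uniqueness in (A.6) then determines $(\Lambda,C)$. This proves Proposition 1. The same uniqueness, applied to $uM(u)$, shows that $K$ determines $F$. Since $F$ also determines $K$, Proposition 2(ii) follows.

*Step 4: The converse.* Let $(\Lambda,G)$ be admissible, and define $K$ by (6). For $\operatorname{Im}u>0$, we have $\operatorname{Im}(K(u)/u)\prec0$, because $\Lambda\succ0$. Hence $uK(u)^{-1}$ has the form (A.6), say with data $(c',\nu')$.

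Letting $u\to0$ gives $c'=0$ and $\nu'([0,\infty))=\Lambda^{-1}$. As $u\to\infty$, the function $uK(u)^{-1}$ tends to the finite limit $(\rho G(\infty))^{-1}$. So $\nu'(\{0\})=0$, and $\int r^{-1}\nu'(dr)$ equals this limit. Let $F$ be the measure $r^{-1}\nu'(dr)$, expressed in the variable $a$. Then $K^{-1}$ is the function $M$ of (6).

It remains to realize $F$. The following construction works for any finite positive-semidefinite measure $F$ on $(0,\infty)$ with $\int r\,dF$ finite and positive definite. Take the density of $\Sigma^{1/2}F\Sigma^{1/2}$ with respect to its trace, and write it as the sum of the outer products of the columns of its square root. This produces a finite measure $\mu$ on pairs $(a,v)$, with $|v|=1$, such that

$$\Sigma^{1/2}F(B)\Sigma^{1/2}=\int_{a\in B}vv^\top d\mu. \tag{A.7}$$

Take $\pi=\mu$, $\gamma=1$, and $L=r(a)ee^\top$, where $e=\Sigma^{-1/2}v$. This population has speed distribution $F$. Each member pays $\tau^\top\Sigma\tau/(2r(a))$ on the line she trades. This proves Proposition 2(i).

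A measure in (A.6) has finite support exactly when its transform is rational, and $K$ is rational exactly when $M$ is. A finite population has finitely supported $F$. Conversely, if $F$ has finite support, then so does $\mu$. This proves Proposition 2(iii). ∎

**Proof of Proposition 3.** On deterministic flows, $J_a+J_a^*$ has kernel $k_a(t,s)=e^{-a|t-s|-\rho(s-t)^+}$. The kernel of $J_aJ_a^*$ is

$$\int_0^{t\wedge s}e^{-a(t-v)-(a+\rho)(s-v)}dv=\frac{k_a(t,s)-e^{-a(t+s)-\rho s}}{2a+\rho}.$$

The operator (A.4) therefore has the nonnegative kernel

$$\frac{a+\rho}{2a+\rho}\,k_a(t,s)+\frac a{2a+\rho}\,e^{-a(t+s)-\rho s}.$$

By (4),

$$G_+(t)=\int\frac{a+\rho}{2a+\rho}e^{-at}C(da),\qquad G_-(t)=\int\frac a{2a+\rho}e^{-at}C(da).$$

Integrating the kernel against $C$ gives (7). At $t=s+h$, the bracket is $G_+(h)+e^{-\rho s}G_-(2s+h)$, which has the stated properties.

For part (ii), $f_t^a=R_aq_t$ and $I-aR_a=(\rho I+\Phi)R_a$. Substituting these in (5) gives (8). ∎

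**Proof of Proposition 4.** The population built from (A.7) has capital $\operatorname{tr}\big(\Sigma F((0,\infty))\big)\le SW_0$.

For the second claim, change coordinates so that $\Sigma=I$. Apply Proposition 8 to $\mu/W_0$ with $\theta=\varepsilon$, so that $A_t=F((t,\infty))/W_0$. To the set $T$, assign an arbitrageur with

$$\gamma=1,\qquad L_T=\int_0^\infty P_t\,r'(t)\,dt. \tag{A.8}$$

The projections $P_t$ are nested. Hence her portfolios with speed above $t$ span exactly the range of $P_t$.

Let $\pi$ be $W_0/\varepsilon$ times the law of $T$. The capital is $W_0/\varepsilon$, and the speed distribution satisfies $F'((t,\infty))=(W_0/\varepsilon)EP_t$. By (A.1),

$$\frac{F((t,\infty))}{1+\varepsilon}\preceq F'((t,\infty))\preceq\frac{F((t,\infty))}{1-\varepsilon}.$$

For each $u\ge0$, the function $g_u(a)=r(a)/(1+r(a)u)$ is increasing and vanishes at zero. Therefore

$$M(u)=\int_0^\infty F((t,\infty))\,dg_u(t), \tag{A.9}$$

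and the same formula holds for the function $M'$ built from $F'$. It follows that $M/(1+\varepsilon)\preceq M'\preceq M/(1-\varepsilon)$.

At $u=0$, this shows that total liquidity is finite and positive definite, so the arbitrageurs form a population. Inverting gives $(1-\varepsilon)K\preceq K'\preceq(1+\varepsilon)K$, where $K'=M'^{-1}$. Since $\mathcal C(q)=\langle q,K(N)q\rangle$, inequality (10) follows from (A.5). ∎

**Proof of Proposition 5.**

*The target.* Take the leading $S\times S$ block of a Sylvester–Hadamard matrix of order less than $2S$, and set its diagonal to zero. The result $Y$ is symmetric, has off-diagonal entries $\pm1$, and satisfies $\|Y\|\le\sqrt{2S}+1<3\sqrt S$.

Choose unit vectors $v_1,\dots,v_S\in\mathbb R^S$ with Gram matrix $I+Y/(3\sqrt S)$. Put $A_k=\sum_{l\le k}v_lv_l^\top$, so that $A_S\preceq2I$. Let $b=2/\varepsilon$, choose speeds with $r(a_k)=\rho^2b^{2(S+1-k)}$ for $1\le k\le S+1$, and let

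$$F=\sum_{k=1}^S\delta_{a_k}v_kv_k^\top+\delta_{a_{S+1}}(2I-A_S).$$

The corresponding pair is admissible, with $W_0=2$ and $\rho G(\infty)=I/2$.

For $1\le k\le S$, put $u_k=b/r(a_k)$. These points increase in $k$ and lie in $[0,4/\rho^2]$. The product $r(a_l)u_k$ is at least $b$ for $l\le k$ and at most $1/b$ for $l>k$. Hence $\|u_kM(u_k)-A_k\|\le2/b=\varepsilon$.

Suppose that a population with capital $W$ and function $M'$ matches the pair within $\varepsilon$. By (A.5), $M/(1+\varepsilon)\preceq M'\preceq M/(1-\varepsilon)$ at each $u_k$. Put $B_k=u_kM'(u_k)$ and $B_0=0$. Since $u_kM(u_k)\preceq2I$,

$$\|B_k-A_k\|\le\delta:=4\varepsilon\le1/5. \tag{A.10}$$

*Reduction to projections.* For portfolio $j$ of arbitrageur $i$, the numbers $u_kg_{u_k}(a_{ij})$ increase in $k$ and lie in $[0,1]$. Give the portfolio a random label in $\{1,\dots,S\}$, or no label, so that the $k$th number is the probability of a label at most $k$.

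Let $Q_k$ project onto the span of her portfolios with label $k$. These projections are mutually orthogonal. Let $\int$ denote integration over the labels and over $\gamma_i^{-1}d\pi$. Then $\int1=W$ and $\int Q_k=B_k-B_{k-1}$.

Put

$$n=\sum_k\operatorname{tr}Q_k,\qquad m=\#\{k:Q_k\ne0\},\qquad X=\sum_k|Q_kv_k|^2 .$$

Then $X\le m\le n$, and (A.10) gives

$$\int n\le S(1+\delta),\qquad\int X\ge S(1-2\delta). \tag{A.11}$$

*One arbitrageur cannot serve many labels well.* For each $k$ with $Q_k\ne0$, choose a unit vector $z_k$ in its range with $z_k^\top v_k=|Q_kv_k|$. Let $V$ and $U$ have these $m$ vectors $v_k$ and $z_k$ as columns. Then $U^\top U=I$, $\|V\|\le\sqrt2$, and

$$\|V-U\|_F^2=2\sum_{k:\,Q_k\ne0}\big(1-|Q_kv_k|\big)\le2(n-X).$$

Since $V^\top V-I=V^\top(V-U)+(V-U)^\top U$,

$$\frac{m(m-1)}{9S}=\|V^\top V-I\|_F^2\le(1+\sqrt2)^2\,\|V-U\|_F^2\le12(n-X).$$

Integrating and using (A.11) gives $\int m^2\le324\,\delta S^2+\tfrac65S$. Also, $\int m\ge\tfrac35S$. The Cauchy–Schwarz inequality now yields

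$$\frac9{25}S^2\le W\Big(1296\,\varepsilon S^2+\frac65S\Big)\le\frac{1298\,WS^2}{\min(S,1/\varepsilon)}.$$

Thus $W\ge\min(S,1/\varepsilon)/3606$, which exceeds $10^{-4}\min(S,1/\varepsilon)W_0$. ∎

**Proof of Proposition 6.** Use the notation of the proof of Proposition 4, where now $A_0=I$. Take $\theta=1/2$. Then (A.1) reads

$$A_t/3\preceq EP_t\preceq A_t-A_t^2/2 .$$

The function $\psi(x)=x^2/(1+(1-x)^2)$ increases from 0 to 1 on $[0,1]$. Put $p_t=\psi(\lambda_{\min}(A_t))$. This function is right-continuous and decreases from $p_0=1$ to zero. So there is a random speed $a_*\in(0,\infty)$, independent of $T$, with $\Pr(a_*>t)=p_t$.

Let $P'_t=I$ for $t<a_*$, and let $P'_t=P_t$ otherwise. These projections are nested, and using them in (A.8) gives a generalist.

Each eigenvalue $x$ of $A_t$ satisfies $p_t\le\psi(x)$, which is equivalent to $p_t+(1-p_t)(x-x^2/2)\le x$. Hence

$$A_t/3\preceq EP_t\preceq EP_t'\preceq p_tI+(1-p_t)(A_t-A_t^2/2)\preceq A_t .$$

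Give the population total mass $W_0$. Then $F'((0,\infty))=W_0I$, so permanent impact is unchanged. By (A.9), $M/3\preceq M'\preceq M$. Thus $K\preceq K'\preceq3K$, and (A.5) completes the proof. ∎

**Proof of Proposition 7.** (i) Let $1_k$ be the $k$th coordinate vector, and define $a_k$ by $r(a_k)=1/\Lambda_{kk}$. Here $K(u)=\Lambda+uI$, so $F=\sum_k\delta_{a_k}1_k1_k^\top$. Formula (9) gives $W_0=\|\Sigma\|$.

By Proposition 2(ii), any population that generates the pair has this speed distribution. Almost every arbitrageur therefore uses only the speeds $a_k$, and any portfolio that she trades at speed $a_k$ equals $\pm1_k$. By (2), the securities she trades are uncorrelated, so they form an independent set. By (3), the arbitrageurs who trade security $k$ have total capital one. Hence $W\ge\chi_f$.

Conversely, take optimal weights on independent sets. By moving weight to subsets, arrange that each vertex is covered with weight exactly one. For each set $U$ of positive weight, create an arbitrageur whose risk tolerance $\gamma^{-1}$ is that weight and whose liquidity is $L=\gamma^{-1}\sum_{k\in U}r(a_k)1_k1_k^\top$. This population has speed distribution $F$ and capital $\chi_f$.

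(ii) Take a graph on $S$ vertices with adjacency matrix $Y$, and a rational number $c\ge3/2$. Put $\Sigma=I+Y/(2S)$, so that $\Sigma\succ0$ and $\Sigma^{-1}\succeq\frac23I$. Choose speeds with $r(a_k)=k+1$ for $0\le k\le S$, and let

$$F=\frac1c\sum_{k=1}^S\delta_{a_k}1_k1_k^\top+\delta_{a_0}\Big(\Sigma^{-1}-\frac1cI\Big).$$

The corresponding pair is admissible, has rational data, and satisfies $\rho G(\infty)=\Sigma$. Generalists who generate it must have capital one. The argument in (i) then gives $\chi_f/c\le1$.

Conversely, suppose that $\chi_f\le c$. Then some probability distribution on independent sets covers each vertex with probability exactly $1/c$. Create one arbitrageur for each set, with risk tolerance equal to its probability. Complete her coordinate vectors to a $\Sigma$-orthonormal basis, and give the added portfolios speed $a_0$. These generalists have speed distribution $F$.

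So generalists generate the pair if and only if $\chi_f\le c$. Computing $\chi_f$ is NP-hard (Grötschel, Lovász, and Schrijver (1981), Lund and Yannakakis (1994)). For a graph with an edge, $\chi_f$ is a rational number in $[2,S]$ of polynomial bit length, so binary search reduces its computation to this decision problem. A single edge with $c=3/2$ gives a negative instance with $S=2$. ∎

## References

Admati, A., and P. Pfleiderer, 1991, "Sunshine Trading and Financial Market Equilibrium," *Review of Financial Studies*, 4, 443–481.

Alfonsi, A., F. Klöck, and A. Schied, 2016, "Multivariate Transient Price Impact and Matrix-Valued Positive Definite Functions," *Mathematics of Operations Research*, 41, 914–934.

Anthropelos, M., and C. Stefanakis, 2024, "Continuous-Time Equilibrium Returns in Markets with Price Impact and Transaction Costs," arXiv:2405.14418.

Bank, P., I. Ekren, and J. Muhle-Karbe, 2021, "Liquidity in Competitive Dealer Markets," *Mathematical Finance*, 31, 827–856.

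Bonart, J. F., 2026, "Diffusive Market Impact: A Consistent Microfoundation," arXiv:2610.11691.

Bouchard, B., M. Fukasawa, M. Herdegen, and J. Muhle-Karbe, 2018, "Equilibrium Returns with Transaction Costs," *Finance and Stochastics*, 22, 569–601.

Debreu, G., 1974, "Excess Demand Functions," *Journal of Mathematical Economics*, 1, 15–21.

Dereziński, M., R. Khanna, and M. W. Mahoney, 2020, "Improved Guarantees and a Multiple-Descent Curve for Column Subset Selection and the Nyström Method," *Advances in Neural Information Processing Systems*, 33.

Duffie, D., 2010, "Asset Price Dynamics with Slow-Moving Capital," *Journal of Finance*, 65, 1237–1267.

Gârleanu, N., and L. H. Pedersen, 2009, "Dynamic Trading with Predictable Returns and Transaction Costs," NBER Working Paper 15205.

Gârleanu, N., and L. H. Pedersen, 2016, "Dynamic Portfolio Choice with Frictions," *Journal of Economic Theory*, 165, 487–516.

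Gatheral, J., 2010, "No-Dynamic-Arbitrage and Market Impact," *Quantitative Finance*, 10, 749–759.

Granger, C. W. J., 1980, "Long Memory Relationships and the Aggregation of Dynamic Models," *Journal of Econometrics*, 14, 227–238.

Grötschel, M., L. Lovász, and A. Schrijver, 1981, "The Ellipsoid Method and Its Consequences in Combinatorial Optimization," *Combinatorica*, 1, 169–197.

Herdegen, M., J. Muhle-Karbe, and D. Possamaï, 2021, "Equilibrium Asset Pricing with Transaction Costs," *Finance and Stochastics*, 25, 231–275.

Kotowski, M., and M. Oszmaniec, 2025, "Pretty-Good Simulation of All Quantum Measurements by Projective Measurements," arXiv preprint.

Leclère, J., and M. Rosenbaum, 2026, "Mean-Field Equilibrium of Heterogeneous Agents under Market Impact," arXiv:2609.03115.

Lund, C., and M. Yannakakis, 1994, "On the Hardness of Approximating Minimization Problems," *Journal of the ACM*, 41, 960–981.

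Lyons, R., 2003, "Determinantal Probability Measures," *Publications Mathématiques de l'IHÉS*, 98, 167–212.

Macchi, O., 1975, "The Coincidence Approach to Stochastic Point Processes," *Advances in Applied Probability*, 7, 83–122.

Newcomb, R. W., 1966, *Linear Multiport Synthesis*. McGraw-Hill.

Oszmaniec, M., L. Guerini, P. Wittek, and A. Acín, 2017, "Simulating Positive-Operator-Valued Measures with Projective Measurements," *Physical Review Letters*, 119, 190501.

Rosenbaum, M., and M. Tomas, 2021, "A Characterisation of Cross-Impact Kernels," arXiv preprint.

Schilling, R., R. Song, and Z. Vondraček, 2012, *Bernstein Functions: Theory and Applications*, 2nd edition. De Gruyter.

Schneider, M., and F. Lillo, 2019, "Cross-Impact and No-Dynamic-Arbitrage," *Quantitative Finance*, 19, 137–154.
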